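# Unfairness of PCA for Recommendations: A Proof from the Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Baek, and Eliassi-Rad proved that, when item popularity is uneven enough, the projection matrix of principal component analysis (PCA) converges to the coordinate projection onto the popular items. Their proof applies a variant of the Davis–Kahan theorem. We give a three-step proof that uses only the eigendecomposition defining PCA. An unpopular item has a small diagonal entry in the projection, and the squared distance to the limit is exactly twice the sum of these entries. The argument keeps the original hypotheses and recovers the original rate with half the constant. We also show that this rate is optimal, and we give a short derivation of the guarantee for *Item-Weighted PCA*, with a necessary correction to its trace constraint.

## 1 Introduction

A recommender built on PCA replaces a user–item matrix $X$ by $XP$, where $P$ projects onto the leading principal components. The off-diagonal entries of $P$ carry information from one item to another. Without them, the system cannot suggest anything that a user has not already seen.

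**The unfairness theorem.** Liu, Baek, and Eliassi-Rad [1] describe two ways in which this transfer fails: unpopular items drop out of $P$, and popular items are predicted from themselves alone. Their main theorem [1, Theorem 1] gives a class of binary matrices on which both failures become complete as the number of users grows. This paper gives a simpler proof of that theorem.

**Contributions.**

1. We prove the unfairness theorem in full, including the rate found in its original proof, by looking only at the diagonal of $P$. The proof needs no perturbation theorem, principal angles, or comparison between two PCA solutions.
2. We record two complements. The predicted scores of each unpopular item tend to zero, and the rate in the theorem cannot be improved.
3. We solve the re-weighting problem of [1, Theorem 2] with one eigendecomposition and determine exactly when the convex relaxation in [1] is tight.

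Section 2 reviews earlier arguments. Section 3 states the unfairness theorem and explains the idea, Section 4 treats re-weighting, and Section 5 discusses scope. The complete proof of the main theorem is Appendix A.1, which uses none of our other results.

## 2 Related Work

The theorem is due to [1]. Below we compare the available routes to it and credit the ingredients of ours.

**Subspace perturbation.** The proof in [1] sets the unpopular columns to zero and computes the PCA projection of the resulting matrix. It then restores those columns as a perturbation, using the Yu–Wang–Samworth form [3] of the Davis–Kahan theorem [2]. The Frobenius bound in [3] rests in turn on the Hoffman–Wielandt inequality and a separation estimate for a Sylvester operator.

We know of no later paper that simplifies this proof, but other general tools could be substituted into it. One is the variational $\sin\Theta$ bound of Vu and Lei [4, Corollary 4.1]. Another is the low-rank bound of Luo, Han, and Zhang [5, Theorem 5], whose projection step has a precursor in McSherry [6]. Table 1 lists the work behind each route. These tools must handle arbitrary perturbations. Here the perturbation only adds columns, which cannot lower a singular value, and the limit is a coordinate projection. Our proof exploits both features.

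*Table 1: Routes to the theorem, for $n$ users and $m$ items.*

| Route | Ingredients | Rate |
|---|---|---|
| [1], through [3] | PCA of a second matrix, Hoffman–Wielandt, Sylvester estimate, conversion from angles | $m/n$ |
| Through [4] | PCA of a second matrix, curvature lemma, optimality of PCA, Cauchy–Schwarz | $m/n$ |
| Through [5] | Eckart–Young–Mirsky, projection error bound, singular value bound for a product, conversion from angles | $\sqrt{m/n}$ |
| This paper | One test vector, dropping nonnegative terms, expanding a square | $m/n$ |

**Leverage scores.** The diagonal entries of $P$ are known as leverage scores. Belhadji, Bardenet, and Chainais [7] discuss their geometry and their relation to squared column norms. Locating principal components through coordinate variances is also the idea behind the thresholding method of Johnstone and Lu [8].

Each of our three steps is classical. The first is a case of Cauchy interlacing [9], which we prove in place. The second is Markov's inequality, and the third is the usual formula for the distance between two projections. Bounds of the same type can also be extracted from Wedin's theorem [10] together with interlacing. Our contribution is the observation that these three steps suffice.

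**Popularity bias.** Lin et al. [11] study how popularity enters the leading singular direction of a recommender. Fedorova, Kitch, and Podimata [12] analyze low-rank recommendation under a popularity gap, with a focus on finite matrices and user welfare.

**Weighted dimensionality reduction.** Section 4 applies Ky Fan's maximum principle [13] in the convex form given by Overton and Womersley [14]. We include its short proof.

## 3 Unfairness of PCA from the Diagonal

We fix notation (Section 3.1), express both mechanisms through diagonal entries (Section 3.2), and then state the theorem (Section 3.3).

### 3.1 PCA Preliminaries

Let $X\in\mathbb R^{n\times m}$ have one row per user and one column per item. Item $j$ has column $X_{.j}$ and *popularity* $p_j=\|X_{.j}\|_2$. Write

$$C=X^\top X=\sum_{i=1}^m\lambda_i u_iu_i^\top,\qquad \lambda_1\ge\dots\ge\lambda_m\ge0,$$

with orthonormal $u_1,\dots,u_m$, and let $u_i(j)$ be the $j$th coordinate of $u_i$. As in [1], the data are not centered. PCA with $r$ components returns

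$$P=\sum_{i\le r}u_iu_i^\top,\qquad \hat X=XP.$$

Ties between eigenvalues may be broken arbitrarily.

### 3.2 The Two Mechanisms

**Mechanism 1: unpopular items receive little diagonal weight.** For a fixed item $j$, the numbers $u_i(j)^2$ form a probability distribution on the eigenvalues. Its mean is $C_{jj}=p_j^2$, and its mass on the top $r$ eigenvalues is $P_{jj}$. Markov's inequality therefore gives $\lambda_rP_{jj}\le p_j^2$.

**Mechanism 2: popular items absorb the rest.** The diagonal entries of $P$ lie in $[0,1]$ and sum to $r$. If only $r$ items can carry appreciable weight, each of them must carry almost $1$. Since $P_{jj}=\sum_kP_{jk}^2$, almost nothing is left off the diagonal. At this rank, the first mechanism forces the second.

### 3.3 Guarantees on the Stylized Class

We use the setting of [1]. Let $X_n\in\{0,1\}^{n\times m_n}$ with $m_n=o(n)$. The first $M_n$ items are called popular, where $1\le M_n\le m_n$. The number $M_n$ may grow with $n$.

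**Assumption 1 (Popular items).** The matrix $X_n'$ obtained from $X_n$ by zeroing the columns $j>M_n$ satisfies $\sigma_{M_n}(X_n')=\Omega(\sqrt n)$, where $\sigma_k$ denotes the $k$th largest singular value.

**Assumption 2 (Unpopular items).** There is a constant $K$ such that $p_j^2\le K$ for every $n$ and every $j>M_n$.

Let $I_{n,M_n}$ be the $m_n\times m_n$ diagonal matrix with $M_n$ ones followed by zeros.

**Theorem 1 (Liu, Baek, and Eliassi-Rad).** *Under Assumptions 1 and 2, the PCA projection $P_n$ of $X_n$ with $M_n$ components satisfies $\|P_n-I_{n,M_n}\|_F\to0$. Quantitatively, whenever $\sigma_{M_n}(X_n')>0$,*

$$\|P_n-I_{n,M_n}\|_F\le\frac{\sqrt2\,Km_n}{\sigma_{M_n}(X_n')^2}=O\!\left(\frac{m_n}{n}\right).$$

Appendix A.1 contains the proof. The argument in [1] gives this bound with $2\sqrt2$ in place of $\sqrt2$.

Because the norm of $X_n$ grows, convergence of $P_n$ does not by itself control the predictions $\hat X_n=X_nP_n$. Our proof bounds each item separately, so it also gives the following (Appendix A.2).

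**Corollary 2.** *In the setting of Theorem 1, $\|(\hat X_n)_{.j}\|_2^2=O(m_n/n)$ uniformly over $j>M_n$.*

The short argument loses only a constant factor, as the next result shows (Appendix A.3).

**Theorem 3.** *Let $N$ be a power of two, let $M$ be even with $2\le M<N$, and let $K\ge1$ be an integer. There is a binary matrix with $n=N+K$ users and $m=2M$ items such that $\sigma_M(X')^2\ge N/4$, every $j>M$ has $p_j^2=K$, and PCA with $M$ components satisfies*

$$\|P-I_{n,M}\|_F\ge\frac{Km}{N+8Km}.$$

For fixed $K$, the rate $m_n/n$ is therefore optimal. Taking $M=N/4$ shows that $m_n=o(n)$ cannot be relaxed to $m_n=O(n)$.

## 4 Item-Weighted PCA by Eigendecomposition

### 4.1 Problem Statement

To counter the two mechanisms, [1] takes $X\in\mathbb R^{n\times m}$ and weights $w_j\ge0$, and maximizes

$$f(P)=\sum_{j=1}^m w_j\langle X_{.j},(XP)_{.j}\rangle$$

over orthogonal projections $P$ of rank $r$. Their algorithm, *Item-Weighted PCA*, finds an extreme-point maximizer over the convex set $\{0\preceq P\preceq I,\ \operatorname{tr}P\le r\}$. Their Theorem 2 asserts that this solves the rank-$r$ problem in polynomial time. Its proof invokes an algorithm for finding extreme solutions of semidefinite programs.

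### 4.2 Solution

Put $W=\operatorname{diag}(w_1,\dots,w_m)$ and $S=(WC+CW)/2$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_1,\dots,v_m$.

**Theorem 4.** *The projection $P^*=\sum_{i\le r}v_iv_i^\top$ maximizes $f$ over the convex set $\{0\preceq P\preceq I,\ \operatorname{tr}P=r\}$. It solves the rank-$r$ problem, as does every extreme-point maximizer over this set. The relaxation with $\operatorname{tr}P\le r$ has the same optimal value if and only if $\mu_r\ge0$.*

The proof is in Appendix A.4. Forming $S$ takes $O(nm^2)$ operations. One symmetric eigendecomposition then solves the problem to any prescribed accuracy in polynomial time.

**Remark.** The case $\mu_r<0$ occurs, even for $r=2$ and arbitrarily large $m$ (Appendix A.4). So [1, Theorem 2] requires the constraint $\operatorname{tr}P=r$ to hold in general. This has no bearing on Theorem 1.

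## 5 Discussion

**Beyond binary data.** Steps 1–3 of Appendix A.1 do not use the fact that $X$ is binary. For every real matrix with $\sigma_M(X')>0$ they give

$$\|P-I_{n,M}\|_F^2\le\frac{2\sum_{j>M}p_j^2}{\sigma_M(X')^2}.$$

Convergence therefore extends to ratings and listening counts. Under Assumption 1, it is enough that $\sum_{j>M_n}p_j^2=o(n)$.

**Limitations.** As in [1], Theorem 1 takes the rank equal to the number of popular items. At smaller ranks our bound on the unpopular diagonal entries still holds, but the popular entries need not approach $1$. Theorem 4 does not address the optional reconstruction-error constraint discussed in [1].

## 6 Conclusions

The unfairness theorem can be read from the diagonal of the PCA projection. Low popularity caps an item's diagonal entry, and the fixed trace pushes the remaining weight onto the popular items. This accounts for both mechanisms and gives the optimal rate of convergence.

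## A Proofs

We drop the index $n$ and write $Q=I_{n,M}$ and $\sigma=\sigma_M(X')$. Thus $\sigma$ is the least singular value of the block formed by the $M$ popular columns.

### A.1 Proof of Theorem 1

*Step 1: the leading eigenvalues are large.* Choose a unit vector $v$ supported on the first $M$ coordinates and orthogonal to $u_1,\dots,u_{M-1}$. It exists because we impose only $M-1$ homogeneous linear conditions on $M$ unknowns. Then

$$\sigma^2\le\|Xv\|_2^2=\sum_{i\ge M}\lambda_i\langle u_i,v\rangle^2\le\lambda_M.\tag{1}$$

*Step 2: unpopular diagonal entries are small.* For $j>M$, inequality (1) and Assumption 2 give

$$\sigma^2P_{jj}=\sum_{i\le M}\sigma^2u_i(j)^2\le\sum_{i=1}^m\lambda_iu_i(j)^2=C_{jj}=p_j^2\le K.\tag{2}$$

*Step 3: these entries determine the distance.* Both $P$ and $Q$ are orthogonal projections of trace $M$, so

$$\|P-Q\|_F^2=2M-2\sum_{j\le M}P_{jj}=2\sum_{j>M}P_{jj}.\tag{3}$$

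By (2), this is at most $2Km/\sigma^2$, which tends to $0$ because $\sigma^2=\Omega(n)$ and $m=o(n)$. This proves convergence.

*The rate.* Repeat Step 2 with squared eigenvalues. For $j>M$, the entry $C_{jk}$ counts the users who like both $j$ and $k$, so $0\le C_{jk}\le K$. Hence

$$\sigma^4P_{jj}\le\sum_{i=1}^m\lambda_i^2u_i(j)^2=(C^2)_{jj}=\sum_{k=1}^mC_{jk}^2\le mK^2.\tag{4}$$

Substituting into (3) gives $\|P-Q\|_F\le\sqrt2\,Km/\sigma^2$. ∎

### A.2 Proof of Corollary 2

For $j>M$, inequalities (1) and (4) give

$$\|\hat X_{.j}\|_2^2=(PCP)_{jj}=\sum_{i\le M}\lambda_iu_i(j)^2\le\frac1{\sigma^2}\sum_{i=1}^m\lambda_i^2u_i(j)^2\le\frac{mK^2}{\sigma^2}.$$

By Assumption 1, this is $O(m/n)$. ∎

### A.3 Proof of Theorem 3

We use the Hadamard code. Write $N=2^d$ and choose distinct nonzero $s_1,\dots,s_M\in\mathbb F_2^d$. For each $x\in\mathbb F_2^d$, create a user who likes exactly the items $j\le M$ with $x\cdot s_j=1$. Each popular item is liked by $N/2$ of these users, and each pair of popular items by $N/4$.

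Add $K$ identical users who like the first $M/2$ popular items and all $M$ unpopular items. Let $b$ be their common preference vector, and let $a$ be the indicator vector of the popular items. Then

$$C=\tfrac N4\,(Q+aa^\top)+Kbb^\top.$$

In particular, $\sigma^2\ge N/4$, and $p_j^2=K$ for $j>M$.

Define two unit vectors. Let $z$ equal $M^{-1/2}$ on the first half of the popular items, $-M^{-1/2}$ on the second half, and $0$ elsewhere. Let $y$ equal $M^{-1/2}$ on the unpopular items and $0$ elsewhere. Both are orthogonal to $a$, and $Qz=z$, $Qy=0$. Since $b^\top z=\sqrt M/2$, $b^\top y=\sqrt M$, and $\|b\|_2^2\le m$, we have

$$y^\top Cz=\frac{Km}4,\qquad\|Cy\|_2\le Km,\qquad\|Cz\|_2\le\frac N4+Km.$$

Put $E=Q-P$. Because $P$ commutes with $C$,

$$\frac{Km}4=y^\top(CQ-QC)z=y^\top(CE-EC)z\le\|E\|_F\Big(\frac N4+2Km\Big).$$

Rearranging gives the bound. ∎

### A.4 Proof of Theorem 4

For symmetric $P$ we have $f(P)=\operatorname{tr}(WCP)=\operatorname{tr}(SP)$. If $0\preceq P\preceq I$, the numbers $t_i=v_i^\top Pv_i$ lie in $[0,1]$ and sum to $\operatorname{tr}P$. Therefore

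$$
\begin{aligned}
f(P)&=\mu_r\operatorname{tr}P+\sum_{i=1}^m(\mu_i-\mu_r)t_i\\
&\le\mu_r\operatorname{tr}P+\sum_{i\le r}(\mu_i-\mu_r)\\
&=f(P^*)-\mu_r(r-\operatorname{tr}P).
\end{aligned}
$$

So $P^*$ is optimal under $\operatorname{tr}P=r$, a constraint met by every rank-$r$ projection. It is also optimal under $\operatorname{tr}P\le r$ when $\mu_r\ge0$. When $\mu_r<0$, the matrix $P^*-v_rv_r^\top$ has trace $r-1$ and a strictly larger value.

Finally, a feasible matrix of trace $r$ that is not a projection has at least two eigenvalues in $(0,1)$. Shifting them by $(\varepsilon,-\varepsilon)$ and by $(-\varepsilon,\varepsilon)$, for small $\varepsilon>0$, exhibits it as the midpoint of two distinct feasible matrices. Every extreme-point maximizer is thus a rank-$r$ projection. ∎

*An instance with $\mu_2<0$.* Take $m\ge2$ distinct positive weights and put $G_{jk}=2/(w_j+w_k)$. This is the Gram matrix of the linearly independent functions $\sqrt2e^{-w_jt}$ in $L^2(0,\infty)$, so it is positive definite. For small $\delta>0$, the matrix $C=(1+\delta)G-\delta W^{-1}$ is still positive definite, and hence equals $X^\top X$ for a real matrix $X$.

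Here $C_{jj}=1/w_j$, so $w_j=p_j^{-2}$, which is one of the weightings considered in [1]. Moreover,

$$S=(1+\delta)\mathbf 1\mathbf 1^\top-\delta I,$$

so $\mu_r=-\delta<0$ for every $2\le r\le m$.
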